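# ON THE SHARP LOWER-LIMIT RATE OF THE INEXACT PROXIMAL POINT ALGORITHM ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residuals $u_n$ of the inexact proximal point algorithm for a monotone vector field with a singularity on a Hadamard manifold of dimension $m\ge5$. The parameters satisfy $\lambda_n\asymp n^\gamma$ with $\gamma>-1/2$, and the errors are $O(n^{-5/4})$. We find an explicit exponent $\alpha_m$, depending on $m$ and $\gamma$, such that $\liminf(\lambda_1+\dots+\lambda_n)^\alpha\|u_n\|=0$ for every $\alpha<\alpha_m$. Examples in $\mathbb R^m$ show that this fails for every $\alpha>\alpha_m$. The exponent is strictly larger than the dimension-free exponent of Brézis and Lions. For constant parameters it equals $3/4$ when $5\le m\le8$, it is $\frac12+(1+o(1))\frac{\log m}{m}$ as $m\to\infty$, and for $m\ge9$ it is also sharp for the algorithm without errors.

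*Mathematics Subject Classification*: 47H05, 47J25, 65K15.

*Key words and phrases*: Proximal point algorithm, Monotone vector field, Rate of convergence, Dimension, Hadamard manifold.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ a maximal monotone operator with a zero. Given positive parameters $\lambda_n$, the proximal point algorithm of Martinet [10] and Rockafellar [11] produces points $y_n$ with
$$u_n:=\lambda_n^{-1}(y_{n-1}-y_n)\in A(y_n).$$
The residual $u_n$ measures how far $y_n$ is from solving $0\in A(y)$. Brézis and Lions [3] proved that
$$\|u_n\|^2\sum_{i=1}^n\lambda_i^2\le d^2(y_0,A^{-1}(0)),\tag{1}$$
and obtained weak convergence when $\sum\lambda_n^2=\infty$. Davis and Yin [6], and Combettes and Madariaga [4], proved little-$o$ forms of this rate which allow errors. On Hadamard manifolds, Li, López and Martín-Márquez [9] proved convergence for parameters bounded away from zero. Ahmadi and Khatibzadeh [1] extended both (1) and the inexact convergence theorem of [3] to that setting.

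For constant parameters, (1) gives the rate $n^{-1/2}$, which is known to be optimal in two senses. First, at a prescribed iteration the worst case is a rotation of the plane, whose angle depends on that iteration (Gu and Yang [8]). Second, in infinite dimension a single operator can keep the residual above a multiple of $n^{-1/2-\varepsilon}$ forever ([6, Theorem 8]; see also [3, Remarque 4]). Neither fact tells how slow one whole sequence can be in a given finite dimension, which is the setting of [1, 9]. For convex gradient flows, Siegel and Wojtowytsch [13] found that finite dimension improves the decay of the function values by logarithmic factors, in the sense of the lower limit. We show that for monotone vector fields the improvement is a power, and we compute it.

We need a few facts from Riemannian geometry [12]. A Hadamard manifold $M$ is a complete, simply connected, finite-dimensional Riemannian manifold of nonpositive sectional curvature. Its exponential maps are diffeomorphisms, its balls are convex, $d^2$ is smooth on $M\times M$, and
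$$d^2(x,y)+d^2(x,z)-2\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle\le d^2(y,z).\tag{2}$$

**Definition 1.1.** ([9]). A multivalued vector field $A$ on $M$ is *monotone* if
$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0\qquad\text{for all }u\in A(x),\ v\in A(y).\tag{3}$$
A *singularity* of $A$ is a point of $A^{-1}(0)$.

Up to a shift of indices, the inexact algorithm of [1] is
$$\lambda_nu_n+e_n=\exp_{y_n}^{-1}y_{n-1},\qquad u_n\in A(y_n),\quad e_n\in T_{y_n}M,\quad n\ge1.\tag{4}$$
We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ if also $Y\lesssim X$. Throughout the paper we assume that
$$\lambda_n\asymp n^\gamma\ \text{ for some }\gamma>-\tfrac12,\qquad \|e_n\|\lesssim n^{-5/4}.\tag{5}$$
Put
$$t_n=\sum_{i=1}^n\lambda_i,\qquad\kappa=\frac{1+2\gamma}{2+2\gamma}\in(0,1),\qquad\nu=\frac{1+\kappa}2 .$$
The rate in (1) is then $t_n^{-\kappa}$. For $m\ge5$ and $\theta\ge1$ define
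$$q_m(\theta)=\begin{cases}\theta^{k-1},&m=2k+1,\\ \max\{\theta^{k-2},\,\theta^{k-1}-2\},&m=2k,\end{cases}\qquad\quad\alpha_m=\min_{\theta\ge1}\frac{1+\kappa\theta\,q_m(\theta)}{1+q_m(\theta)}.\tag{6}$$
The quotient exceeds $\kappa$, equals $\nu$ at $\theta=1$, and tends to infinity with $\theta$. Hence $\kappa<\alpha_m\le\nu$.

Our aim is to show that, under (5), $\alpha_m$ is the exact exponent in dimension $m\ge5$. By Theorem 2.3, if $A$ is monotone and has a singularity, then $\liminf t_n^\alpha\|u_n\|=0$ for all $\alpha<\alpha_m$. No regularity of $A$ and no lower curvature bound is needed. By Theorem 3.2, every $\alpha\in(\alpha_m,1)$ occurs as an exact order of decay, $\|u_n\|\asymp t_n^{-\alpha}$, in $\mathbb R^m$. For constant parameters, the values to four decimals include the following.

| $m$ | 5–8 | 9 | 11 | 21 | 101 |
|---|---|---|---|---|---|
| $\alpha_m$ | 0.7500 | 0.7429 | 0.7294 | 0.6649 | 0.5503 |

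The examples have no errors when $\lfloor(m-1)/2\rfloor\ge4(1+\gamma)$. They are Euclidean, so sharpness refers to the class of all Hadamard manifolds of dimension $m$. The lower limit cannot be replaced by a limit (Remark 3.3). We do not decide the endpoint $\alpha=\alpha_m$ or the best exponent in dimensions below five.

The proof of the rate rescales a slow sequence at many different times. Each limit curve spans at least a plane, and monotonicity makes many of these planes orthogonal. This part is inspired by the theorem of Dafermos and Slemrod [5] that contraction semigroups act isometrically on their limit sets. The examples use rotations of decreasing frequency, as in [6], and monotone extension from an orbit, as in [8]. Their new feature is that finitely many planes are used again and again.

## 2. RATE OF CONVERGENCE IN THE PROXIMAL POINT ALGORITHM

Let $A$ be monotone with $A^{-1}(0)\neq\varnothing$, and let (4) and (5) hold. Put $f_n=e_n/\lambda_n$. Then
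$$\lambda_n\asymp t_n^{2\kappa-1},\quad\|f_n\|\lesssim t_n^{\nu-2},\quad\sum_{l>n}\|e_l\|\lesssim n^{-1/4}\asymp t_n^{\nu-1},\quad\sum_{l>n}\|f_l\|^2\lesssim t_n^{-2\nu}.\tag{7}$$
Let $y(t)$ be the piecewise geodesic curve with $y(t_n)=y_n$. On $(t_{n-1},t_n)$ its velocity is the parallel translate of $-(u_n+f_n)$, and its speed is $v_n:=\|u_n+f_n\|$. Let $P$ denote parallel transport along this curve, and put $F(t,t')=d^2(y(t),y(t'))$.

The first two parts of the next lemma adapt the estimates in [1, Theorem 2.4] and [4, Theorem 3.1].

**Lemma 2.1.** (i) *The sequence $\{y_n\}$ converges to a point $p$, the numbers $d_n:=d(y_n,p)+2\sum_{l>n}\|e_l\|$ are nonincreasing, and $\sum\lambda_n^2\|u_n\|^2<\infty$.*

(ii) *The numbers $r_n:=(\|u_n\|^2+2\sum_{l>n}\|f_l\|^2)^{1/2}$ satisfy $\|u_n-Pu_{n-1}\|^2\le2(r_{n-1}^2-r_n^2)$.*

(iii) *There is a constant $C$ such that, for $t\in(t_{n-1},t_n)$ and $t'\in(t_{l-1},t_l)$,*
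$$(\partial_t+\partial_{t'})F\le C(v_n+v_l)(\lambda_nv_n+\lambda_lv_l)+2d(y_n,y_l)(\|f_n\|+\|f_l\|).\tag{8}$$
*The same bound holds for $\frac d{dt}d^2(y(t),p)$, with $y_l,v_l,f_l$ replaced by $p,0,0$.*

*Proof.* Suppose that $x$ satisfies
$$\langle u_n,\exp_{y_n}^{-1}x\rangle\le0\quad\text{for all }n,\tag{9}$$
as every singularity does. By (2) and (4),
$$d^2(y_n,x)+\lambda_n^2v_n^2\le d^2(y_{n-1},x)+2\|e_n\|d(y_n,x).$$
It follows that $d(y_n,x)\le d(y_{n-1},x)+2\|e_n\|$. Thus $\{y_n\}$ is bounded, and summation gives $\sum\lambda_n^2\|u_n\|^2<\infty$. Since $\sum\lambda_n^2=\infty$, a subsequence of $(y_n,u_n)$ converges to some $(p,0)$. Passing to the limit in (3) shows that $p$ satisfies (9). This proves (i).

Put $\xi=u_n-Pu_{n-1}$. By (3) and (4), $\langle\xi,u_n+f_n\rangle\le0$. Hence
$$\|u_n\|^2-\|u_{n-1}\|^2+\|\xi\|^2=2\langle\xi,u_n\rangle\le\tfrac12\|\xi\|^2+2\|f_n\|^2,$$
which is (ii).

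The function $F$ is smooth on $[t_{n-1},t_n]\times[t_{l-1},t_l]$. At the corner $(t_n,t_l)$, the left side of (8) equals
$$2\langle u_n+f_n,\exp_{y_n}^{-1}y_l\rangle+2\langle u_l+f_l,\exp_{y_l}^{-1}y_n\rangle .$$
By (3), this is at most the last term of (8). The first term bounds the variation of the left side over the rectangle, because the Hessian of $d^2$ is bounded on compact sets. For the last assertion use (9) in place of (3). ∎

The next lemma is the source of formula (6).

**Lemma 2.2.** *Let $m\ge5$, $k=\lfloor m/2\rfloor$ and $\kappa<\beta<\alpha_m$. Call $(s;w_1,\dots,w_k)$ a state if $0<w_1\le\dots\le w_k\le3s$. A move consists in choosing $s'>s$ and an index $i$ with*
$$w_i+\kappa s'\le\beta s,\tag{10}$$
*replacing $s$ by $s'$, deleting $w_i$, and appending*
$$w^+=\begin{cases}(1-\beta)s',&m\text{ odd},\\(1-\beta)s'+2w_1,&m\text{ even},\ i\ge2,\\ \min\{(1-\beta)s'+2w_2,\ s'-\beta s+2w_1\},&m\text{ even},\ i=1.\end{cases}\tag{11}$$
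*There is no infinite sequence of states in which each is obtained from the previous one by a move.*

*Proof.* Suppose there is one. We exhibit a bounded positive quantity $\Pi$ which every move multiplies by at least a fixed $\Lambda>1$. Put $\vartheta(x)=(\beta-x)/\kappa$. The inequality $\beta<\alpha_m$ gives
$$x\,q_m(\vartheta(x))<1-\beta,\qquad0\le x\le\beta-\kappa .\tag{12}$$

Let $m$ be odd, and take $\Pi=w_1\cdots w_k/s^k$. Put $\theta=s'/s$ and $x=\beta-\kappa\theta$, so that $w_i\le xs$. The move multiplies $\Pi$ by at least $(1-\beta)/(x\vartheta(x)^{k-1})$. By (12) and compactness, this is at least some $\Lambda>1$.

Now let $m$ be even, so that $k\ge3$. We claim that for some $\Lambda>1$ and all $x\in[0,\beta-\kappa]$,
$$\Lambda x\vartheta(x)^{k-2}\le1-\beta,\qquad\Lambda x\vartheta(x)^{k-1}\le1-\beta+2x,\qquad\Lambda x\vartheta(x)^{k-1}\le1-\kappa.\tag{13}$$
It suffices to prove the strict inequalities with $\Lambda=1$. The first two are (12). For the third, let $x$ maximize $x\vartheta(x)^{k-1}$ and write $\vartheta=\vartheta(x)$. If $\vartheta=1$, the maximum is $\beta-\kappa<1-\kappa$. Otherwise $(k-1)x=\kappa\vartheta$. Note that
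$$1-\kappa=1-\beta+x+\kappa(\vartheta-1).$$
If $x\le\kappa(\vartheta-1)$, the third inequality follows from the second. If not, then $\vartheta-1<1/(k-2)$, which implies $x\le\kappa$ and $\vartheta^{k-3}(\vartheta-1)\le1$. Therefore
$$x\vartheta^{k-1}=x\vartheta^{k-2}+x\vartheta^{k-2}(\vartheta-1)<1-\beta+x\vartheta\le1-\kappa ,$$
and (13) is proved.

Put $z=w_1/s$. By (10), $z\le\beta-\kappa$ in every state of the sequence. Take
$$\Pi=\frac{w_2\cdots w_k}{(s\vartheta(z))^{k-1}}\le3^{k-1}.$$
Let $\theta=s'/s$, and let primes refer to the next state.

If $i\ge2$, put $x=\beta-\kappa\theta$. Then $z\le w_i/s\le x$ and
$$\frac{\Pi'}{\Pi}\ge\frac{(1-\beta)\theta+2z}{x}\left(\frac{\beta-z}{\beta\theta-z}\right)^{k-1}.$$
The logarithm of the right side is concave in $z\in[0,x]$. The values of the right side at $z=0$ and $z=x$ are
$$\frac{1-\beta}{x\vartheta(x)^{k-2}}\qquad\text{and}\qquad\frac{1-\beta+2x/\theta}{(x/\theta)\vartheta(x/\theta)^{k-1}}.$$
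Both are at least $\Lambda$, so $\Pi'/\Pi\ge\Lambda$.

If $i=1$, put $\mu=\vartheta(z)/\theta\in[1,\beta/\kappa]$. Then $z'=w_2/s'$ and
$$\frac{\Pi'}{\Pi}=\frac{(w^+/s')\,\mu^{k-1}}{z'\vartheta(z')^{k-1}}.$$
If $w^+/s'=1-\beta+2z'$, this is at least $\Lambda$ by (13). Otherwise $w^+/s'\ge1-\kappa\mu$, and by concavity the numerator is at least
$$(1-\kappa\mu)\mu\ge\min\{1-\kappa,\ (1-\beta)\beta/\kappa\}.$$
Since $\vartheta(z')\le\beta/\kappa$, the first and third inequalities in (13) again give $\Pi'/\Pi\ge\Lambda$. ∎

**Theorem 2.3.** *Let $m\ge5$, let $M$ be a Hadamard manifold of dimension at most $m$, and let $A$ be a monotone vector field on $M$ with $A^{-1}(0)\ne\varnothing$. Suppose that (4) and (5) hold, and let $\alpha<\alpha_m$. Then there is $K>1$ such that, for every sufficiently large $N$, some index $n$ satisfies $N\le t_n\le N^K$ and $\|u_n\|\le t_n^{-\alpha}$. Moreover,*
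$$\liminf_{n\to\infty}t_n^\alpha\|u_n\|=0 .$$

*Proof.* The last assertion follows from the first, applied with a larger exponent. We may assume that $\alpha>\kappa$, and we fix $\beta\in(\alpha,\alpha_m)$. If the first assertion fails, there is a sequence of values $N\to\infty$, with $K(N)\to\infty$, such that
$$\|u_n\|>t_n^{-\alpha}\qquad\text{whenever }N\le t_n\le N^{K(N)}.\tag{14}$$
All limits below are taken along this sequence or a subsequence. Fix an integer $s_0$, sufficiently large in terms of $\alpha,\beta,\gamma$. We examine the curve near the times $N^s$ for integers $s\ge s_0$. Implied constants may depend on these integers, but not on $N$.

*Step 1. A scale of oscillation near each time $N^s$.* Put $T=N^s$ and $L_s=N^{s-3}$. For large $N$ we construct an interval $J_s\subset[T,2T]$ of length $L_s$ and positive numbers $H_s,\rho_s,c_s$, with $c_{s+1}\le c_s\to0$, such that:

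(a) $T^\kappa/N\lesssim H_s\le L_s/N$ and $T^{-\alpha}H_s/N\le\rho_s\le2c_s$;

(b) for $t\in J_s$ and $\sigma\ge0$,
$$d(y(t),y(t+\sigma H_s))\le2\rho_s\sigma^{1-1/s},\qquad d(y(t),y(t+H_s))\ge\rho_s/2;$$

(c) on every interval $[t_{n-1},t_n]$ meeting $J_s$ we have $(1-o(1))c_s\le d(y(t),p)\le c_s$, and
$$v_n\lesssim Nc_sT^{-\kappa},\qquad\lambda_nv_n\lesssim Nc_sT^{\kappa-1},\qquad\|f_n\|\lesssim c_s/T.$$

Since $\alpha<\nu$, (7) and (14) give $r_n\sim\|u_n\|\sim v_n$ for $t_n\asymp T$. Also $2d_n\ge\lambda_{n+1}v_{n+1}$. Thus, on this range, the nonincreasing sequence $r_nd_n$ lies between two fixed powers of $N$. Take $\asymp N$ consecutive subintervals of $[T,2T]$, of lengths $\asymp T/N$ and with endpoints in $\{t_n\}$. On one of them, say $I$, both $r_n$ and $d_n$ vary by a factor $1+o(1)$. Let $r$ and $c_s$ be their values at its left endpoint. Then $r\gtrsim T^{-\alpha}$, and the speed of $y$ is $(1+o(1))r$ on $I$. On $I$ and at all later times, the speed is at most $2r$ and $d(y(t),p)\le c_s$.

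Put $\lambda=T^{2\kappa-1}$ and $h_0=T^\kappa/N$. Since $s_0$ is large and $\nu-1=\kappa-\nu$,
$$h_0\to\infty,\qquad\lambda=o(h_0),\qquad T^{\nu-1}=o(rh_0).\tag{15}$$
Summing $\lambda_n^2\|u_n\|^2$ over $I$ gives $r^2T^{2\kappa}/N\lesssim1$, so $rh_0\to0$.

The middle third of $I$ contains $\asymp T/(Nh_0)$ disjoint intervals of length $h_0$, each with $O(h_0/\lambda)$ steps. By Lemma 2.1(ii) and the Cauchy–Schwarz inequality, on one of them, $[t^*,t^*+h_0]$, we have
$$\sum\|u_n-Pu_{n-1}\|\lesssim\Big(\frac{h_0}{\lambda}\cdot\frac{r^2Nh_0}{T}\Big)^{1/2}=\frac r{\sqrt N}.$$
Along this arc $\dot y$ differs by $o(r)$ from a parallel field. The length of the arc tends to zero, so in normal coordinates at $p$ its velocity is constant up to $o(r)$. Hence
$$d(y(t^*),y(t^*+h_0))\sim rh_0 .$$
In particular $rh_0\lesssim c_s$. Together with (7) and (15), this proves (c) on all of $I$.

For $t\in I$ define
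$$\varphi(t)=\max_{h>0}\frac{d(y(t),y(t+h))}{h^{1-1/s}} .$$
The maximum exists and is bounded independently of $N$, because $y$ is bounded and Lipschitz. Also $\varphi(t^*)\ge\frac12rh_0^{1/s}$. Starting at $t^*$, move to the left by at most $L_s$ whenever such a move more than doubles $\varphi$. After $O(\log N)$ moves we stop at a point $\bar t$ such that $\varphi\le2\varphi(\bar t)$ on $J_s:=[\bar t-L_s,\bar t]$. Since $L_s\log N=o(T/N)$, we have $[\bar t-L_s,\bar t+L_s]\subset I$.

Let $H_s$ attain the maximum defining $\varphi(\bar t)$, and put $\rho_s=d(y(\bar t),y(\bar t+H_s))$. The first inequality of (b) follows, and
$$\tfrac12rh_0^{1/s}H_s^{1-1/s}\le\rho_s\le\min\{2rH_s,2c_s\}.$$
This gives $H_s\gtrsim h_0$, $\rho_s\gtrsim rh_0$ and $H_s^{1-1/s}\le T^\alpha$. As $s_0$ is large, $H_s\le N^{s-4}$. In particular $H_s^{1/s}\le N$, and (a) follows.

Finally, by (8) and (15), almost everywhere on $J_s$,
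$$\frac d{dt}F(t,t+H_s)\le O(\lambda r^2+\rho_sT^{\nu-2})=o(\rho_s^2/L_s).$$
Integrating from $t$ to $\bar t$ proves the second inequality of (b).

*Step 2. Limit curves.* Let $s<s'$ and $G=(\partial_t+\partial_{t'})F$. By (8) and (c), for large $N$ we have $G\le c_s^2/L_s$ and $0\le F\le4c_s^2$ on $J_s\times J_{s'}$. The integral of $|G|$ with respect to $t$ along any segment of slope one in this rectangle is therefore at most $6c_s^2$. Hence the mean of $|G|$ over the rectangle is at most $12c_s^2/L_s$. In the same way, the mean of $|\frac d{dt}d^2(y(t),p)|$ over $J_s$ is $O(c_s^2/L_s)$.

Choose the points $b_s$ independently and uniformly in the left halves of the intervals $J_s$. Fix rational $\sigma,\tau\ge0$, and put $t=b_s+\sigma H_s$ and $t'=b_{s'}+\tau H_{s'}$. By (a) and Markov's inequality, with probability $1-O(1/N)$,
$$|F(t+H_s,t'+H_s)-F(t,t')|+|d^2(y(t+H_s),p)-d^2(y(t),p)|\le\varepsilon_s:=N^{4-s}H_sc_s^2 .\tag{16}$$
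There are countably many such conditions. By a diagonal argument we can fix $b_s=b_s(N)$ so that each of them holds for all large $N$.

Identify $M$ with $T_pM$ by normal coordinates. By (b), (c) and the Arzelà–Ascoli theorem, we may assume that for every $s$
$$\frac{y(b_s+\sigma H_s)-y(b_s)}{\rho_s}\to\Gamma_s(\sigma)\quad(\sigma\ge0),\qquad\frac{y(b_s)-p}{c_s}\to\zeta_s .$$
Here $\zeta_s$ is a unit vector, $\Gamma_s$ is continuous, and
$$\|\Gamma_s(\sigma)\|\le2\sigma^{1-1/s},\qquad\|\Gamma_s(\sigma+1)-\Gamma_s(\sigma)\|\ge\tfrac12 .\tag{17}$$
Let $V_s$ be the span of the increments $\Gamma_s(\sigma+1)-\Gamma_s(\sigma)$. Then $\dim V_s\ge2$. Indeed, if $V_s$ were a line, continuity would make all these increments point the same way, and $\Gamma_s$ would grow linearly along the integers, contrary to (17).

We may also assume that all ratios $H_s/H_{s'}$ converge in $[0,\infty]$, and that the finite limits
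$$h(s)=\lim\log_NH_s,\qquad a(s)=1-\lim\log_N\rho_s,\qquad R(s)=1-\lim\log_Nc_s$$
exist. Then $a(s)\ge1$, $R(s)\ge1$, and $R$ is nondecreasing. Put
$$W(s)=s+2R(s)-a(s)-h(s)-4=1-\lim\log_N(\varepsilon_s/\rho_s).$$
By (a), and since we may assume $(\beta-\alpha)s_0\ge7$,
$$h(s)\ge\kappa s-1,\qquad a(s)+h(s)\le\alpha s+2,\qquad W(s)\ge(1-\beta)s+1+2R(s).\tag{18}$$

*Step 3. Orthogonality.* We prove the following for $s<s'$.

(O1) If $a(s')<W(s)$ and $H_s/H_{s'}\to0$, then $V_{s'}\perp V_s$.

(O2) If $R(s')<W(s)$, and either $H_s/H_{s'}\to0$ or $R(s')<a(s')+h(s')-\max\{h(s),h(s')\}$, then $\zeta_{s'}\perp V_s$.

The mixed second derivative of $d^2$ at $(p,p)$ is $-2\langle\cdot,\cdot\rangle$. Therefore, as the four points tend to $p$,
$$\begin{aligned}[x,x';z,z']&:=d^2(x,z')+d^2(x',z)-d^2(x,z)-d^2(x',z')\\&=2\langle x-x',z-z'\rangle+o(\|x-x'\|\,\|z-z'\|).\end{aligned}\tag{19}$$

For (O1), fix a rational $\tau\ge0$ and take $z=y(b_{s'}+\tau H_{s'})$, $z'=y(b_{s'})$, $\eta=\rho_{s'}$ and $\zeta=\Gamma_{s'}(\tau)$. For (O2), take $z=y(b_{s'})$, $z'=p$, $\eta=c_{s'}$ and $\zeta=\zeta_{s'}$. Let $z_+,z'_+$ be obtained by adding $H_s$ to the times, with $p$ left unchanged.

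By (b), this shift moves each point by $O(\rho_{s'}(H_s/H_{s'})^{1-1/s'})$, which is $o(\eta)$ under the stated hypotheses. Thus both $(z-z')/\eta$ and $(z_+-z'_+)/\eta$ tend to $\zeta$. The hypothesis involving $W(s)$ gives $\varepsilon_s=o(\rho_s\eta)$. Put $x_\sigma=y(b_s+\sigma H_s)$. For rational $\sigma$, (16) yields
$$\big|[x_{\sigma+1},x_1;z_+,z'_+]-[x_\sigma,x_0;z,z']\big|\le4\varepsilon_s .$$
Divide by $\rho_s\eta$ and use (19). We obtain
$$\langle\Gamma_s(\sigma+1)-\Gamma_s(\sigma),\zeta\rangle=\langle\Gamma_s(1),\zeta\rangle ,$$
and by continuity this holds for all $\sigma\ge0$. Summing over integer $\sigma$ and using the sublinear bound in (17) shows that the right side is zero. Hence $\zeta\perp V_s$, which proves (O1) and (O2).

*Step 4. Counting dimensions.* Put $s_1=s_0$, and let $s_{j+1}$ be the least $s>s_j$ with $H_s/H_{s_j}\to\infty$. It exists because $h(s)\to\infty$. By induction,
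$$H_s/H_{s_j}\to0\quad(s<s_j),\qquad h(s)\le h(s_j)\quad(s<s_{j+1}).\tag{20}$$
Let $E_j(w)$ be the span of the spaces $V_s$ with $s_0\le s<s_j$ and $W(s)\ge w$. Let $k=\lfloor m/2\rfloor$, and put $\iota=0$ for odd $m$ and $\iota=1$ for even $m$.

We construct, for every $j$, a list $1\le w_1\le\dots\le w_k$ such that
$$w_k\le(1-\beta)s_j+2\iota w_1,\qquad\dim E_j(w_l)\ge2(k-l+1)\ \text{ whenever }w_l>1,\tag{21}$$
and such that consecutive lists are related by the moves of Lemma 2.2. For $j=1$ take all entries equal to $1$.

Suppose that (21) holds, and write $s=s_j$, $s'=s_{j+1}$ and $\bar s=s'-1$. By (O1) and (20), $V_s\perp E_j(w)$ whenever $a(s)<w$. Since $2k+2>m$, it follows that $a(s)\ge w_1$. If $m$ is even, (O2) shows in the same way that $R(s)\ge w_1$. In both cases, (18) gives $W(s)\ge w_k$.

Let $i$ be the largest index with $w_i\le a(s)$. Since $h(s)\ge h(\bar s)\ge\kappa s'-2$, (18) gives
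$$w_i+\kappa s'\le\alpha s+4\le\beta s .$$
This is (10). Delete $w_i$ and append the number $w^+$ of (11). We have $w^+\ge(1-\beta)s'+2\iota w_1\ge w_k$, so the new list is ordered. It satisfies the first part of (21) by (11).

The dimension bounds for the entries $w_l$ with $l<i$ persist. For $l>i$, the space $E_{j+1}(w_l)$ contains the orthogonal sum $E_j(w_l)\oplus V_s$, which gives the bound required at the new position $l-1$. For the last entry it suffices to prove
$$W(\bar s)\ge w^+,\tag{22}$$
since then $V_{\bar s}\subset E_{j+1}(w^+)$.

The last inequality of (18) gives (22) at once if $m$ is odd, if $i\ge2$, if $\bar s=s$, or if $R(\bar s)\ge w_2$. In the remaining case $m=2k$, $i=1$, $\bar s>s$ and $R(\bar s)<w_2$. Then $E_j(w_2)\oplus V_s$ is all of $T_pM$. It is spanned by spaces $V_l$ with $l\le s$ and $W(l)\ge w_2>R(\bar s)$. The unit vector $\zeta_{\bar s}$ is not orthogonal to all of them, so (O2) and (20) imply
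$$R(\bar s)\ge a(\bar s)+h(\bar s)-h(s).$$
Using $R(\bar s)\ge w_1$ and $h(s)\le\alpha s+2-w_1$, we conclude that
$$W(\bar s)\ge\bar s+R(\bar s)-h(s)-4\ge s'-\alpha s+2w_1-7\ge w^+ .$$
This proves (22) and completes the induction.

By (10) and (21), each list satisfies $w_k\le3s_j$. We have obtained an infinite sequence of states related by moves, contrary to Lemma 2.2. ∎

## 3. SHARPNESS OF THE RATE

We recall two facts from [2, Chapter II]. A monotone operator on $\mathbb R^m$ has a maximal monotone extension whose domain lies in the closed convex hull of the original domain. A maximal monotone operator with bounded domain is surjective. Applied to inverse operators, they show that *every monotone operator with bounded range has a maximal monotone extension with domain $\mathbb R^m$.*

In this section $\{\lambda_n\}$ is any given sequence satisfying (5).

**Lemma 3.1.** *Let $k\ge2$, $\theta>1$, $\kappa\theta<\alpha<1$ and $b=\alpha-\kappa\theta$. Let either $m\ge2k+1$ and $b_0=0$, or $m=2k$ and $b_0=b$. Suppose that*
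$$b\theta^{k-1}>1-\alpha+2b_0,\tag{23}$$
*and that one of the following holds:*
$$\text{(E)}\quad\alpha\theta^{k-1}>1+b_0,\qquad\qquad\text{(I)}\quad b\theta^{k-1}>1-\nu .$$
*Then there are a maximal monotone operator on $\mathbb R^m$, with full domain and a zero, and a sequence satisfying (4) and (5), such that $\|u_n\|\asymp t_n^{-\alpha}$. In case (E) one can take $e_n\equiv0$.*

*Proof. Step 1. The sequence.* Let $0<\delta<\min\{1,\theta-1\}$ be small, and put
$$T_j=\exp(\theta^j),\quad\rho_j=T_j^{-b},\quad\omega_j=T_{j+1}^{-\kappa},\quad S_j=T_{j-k+1},\quad B_j=S_j^{1+\delta}.$$
Thus $\omega_j\rho_j=T_j^{-\alpha}$ and $T_j=S_j^{\theta^{k-1}}$. We use only indices $j\ge j_0$, with $j_0$ so large that $8B_j\le S_{j+1}\le T_j$. The $j$-th rotation will start near time $B_j$, and will keep the residual large on $[T_j,T_{j+1}]$.

Let $\chi(x)=\min\{1,\max\{0,x-1\}\}$. For $t\in\{t_n\}$ define
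$$g_j(t)=t^{-1-\delta}+\frac{\alpha}{t+T_j},\qquad\mu_j(t)=\chi(t/B_j)^2\,(g_j(t)+\mathrm i\omega_j),\qquad\hat z_j(t)=\rho_j\prod_{t_l\le t}\frac1{1+\lambda_l\mu_j(t_l)},$$
where products run over $l\ge1$. Put $z_j=\hat z_j$ in case (E), and $z_j(t)=\chi(t/(2B_j))\hat z_j(t)$ in case (I). In both cases put $v_j=\mu_jz_j$.

Define $y_n,u_n\in\mathbb C^k$ by adding $z_j(t_n)$, respectively $v_j(t_n)$, to the coordinate numbered $j$ modulo $k$, for every $j\ge j_0$. If $b_0=0$, append the real coordinates
$$z_*(t_n)=\prod_{l\le n}(1+\lambda_lt_l^{-1-\delta})^{-1}\asymp1,\qquad v_*(t_n)=t_n^{-1-\delta}z_*(t_n),$$
and set any remaining coordinates equal to zero.

For $\operatorname{Re}\xi\ge0$ we have $\log|1+\xi|=\operatorname{Re}\xi+O(|\xi|^2)$ and $|1+\xi|\ge1+\operatorname{Re}\xi$. Moreover,
$$\sum_l\frac{\lambda_l^2}{t_l^2}<\infty,\qquad\omega_j^2\sum_{t_l\le T_{j+1}}\lambda_l^2\lesssim1,\qquad\sum_{t_l\le t}\lambda_l\operatorname{Re}\mu_j(t_l)=\alpha\log(1+t/T_j)+O(1).$$
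Consequently, uniformly in $j$,
$$|\hat z_j(t)|\lesssim\rho_j(1+t/T_j)^{-\alpha},\qquad\text{with }\asymp\text{ for }t\le T_{j+1}.\tag{24}$$
It follows that
$$\omega_j|\hat z_j(t)|+|v_j(t)|\lesssim t^{-\alpha},\qquad|v_j(t)|\lesssim\rho_j(\omega_j+B_j^{-1}).\tag{25}$$

If $t=t_n\ge B_{j+k}/2$, each of the $\asymp n$ steps in $[t/2,t]$ divides $|\hat z_j|$ by at least $(1+\lambda_l^2\omega_j^2)^{1/2}$. The quantity $n\min\{1,\lambda_n^2\omega_j^2\}\asymp\min\{n,(t/T_{j+1})^{2\kappa}\}$ then grows at least like a fixed positive power of $t$. Hence, for some $c>0$,
$$|z_j(t)|+|v_j(t)|\lesssim\exp(-t^c)\qquad\text{for }t\ge B_{j+k}/2.\tag{26}$$

Since $v_j(t)=0$ for $t\le B_j$, each coordinate of $u_n$ contains at most one nonzero term not covered by (26). The number of terms covered by (26) is $O(\log t_n)$. So (25) gives $\|u_n\|\lesssim t_n^{-\alpha}$. For $T_j\le t_n\le T_{j+1}$, (24) gives $|v_j(t_n)|\gtrsim t_n^{-\alpha}$. Thus $\|u_n\|\asymp t_n^{-\alpha}$ for large $n$. By dominated convergence, $y_n$ tends to a point $p$.

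Put $e_n=y_{n-1}-y_n-\lambda_nu_n$. In case (E) it vanishes. In case (I) the contribution of the index $j$ is
$$\big[\chi(t_{n-1}/(2B_j))-\chi(t_n/(2B_j))\big]\,\hat z_j(t_{n-1}).$$
This is nonzero only if $t_n\asymp B_j$, and is then $O(\rho_j/n)$. For small $\delta$, (I) gives $\rho_j\le B_j^{\nu-1}\asymp n^{-1/4}$. Hence (5) holds.

*Step 2. Monotonicity.* Let $t=t_n<t'=t_{n'}$ with $n$ large, and let primes denote values at $t'$. Put $\Delta=\min\{1,(t'-t)/t\}\gtrsim1/n$. The number $\langle u_n-u_{n'},y_n-y_{n'}\rangle$ is the sum of the terms
$$D_j=\langle v_j-v_j',z_j-z_j'\rangle,$$
including $D_*$ when $b_0=0$, and the terms
$$X_{ij}=\langle v_i-v_i',z_j-z_j'\rangle+\langle v_j-v_j',z_i-z_i'\rangle,\qquad i<j,\quad i\equiv j\pmod k .$$
Both $D_j$ and $X_{ij}$ vanish if $t'\le B_j$, so in estimating them we assume that $t'>B_j$. Define $J$ by $4B_{J-1}<t\le4B_J$.

For $j<J$ the cutoffs equal $1$. Since $g_j$ and $|z_j|$ are then nonincreasing,
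$$D_j=\langle g_jz_j-g_j'z_j',z_j-z_j'\rangle\ge g_j\,(|z_j|-|z_j'|)^2\gtrsim|z_j|^2t^{-1-3\delta}\Delta^2 .$$
The last step uses $\sum_{t<t_l\le t'}\lambda_lt_l^{-1-\delta}\gtrsim t^{-\delta}\Delta$. The same estimate holds for $D_*$. If $b_0=b$, the index $j=J-k+1$ satisfies $|z_j(t)|\gtrsim S_J^{-b-\delta}$ by (24). In either case the sum $Q$ of these nonnegative terms satisfies
$$tQ\gtrsim S_J^{-2b_0-8\delta}\Delta^2.\tag{27}$$

Since $S_J\le t^\theta$, $Q$ is bounded below by a fixed power of $t^{-1}$. By (26), the terms $X_{ij}$ with $t\ge B_j/2$ therefore contribute $o(Q)$ in total. For the other terms $X_{ij}$ we have $j\ge J$ and $\Delta=1$. By (25) and $\omega_j\le\omega_i$,
$$|X_{ij}|\lesssim t^{-\alpha}\rho_j+\rho_j(\omega_j+B_j^{-1})|\hat z_i(t)|\lesssim t^{-\alpha}\rho_j .$$
Hence
$$t\sum_i|X_{ij}|\lesssim jB_j^{1-\alpha}\rho_j\,\Delta^2 .\tag{28}$$

It remains to bound $D_j$ from below for $j\ge J$. For complex numbers with $|z|,|z'|\le\rho$ and $\operatorname{Re}(\mu+\mu')>0$,
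$$\langle\mu z-\mu'z',z-z'\rangle\ge\frac{\operatorname{Re}(\mu+\mu')}2|z-z'|^2-\rho|\mu-\mu'||z-z'|\ge-\frac{\rho^2|\mu-\mu'|^2}{2\operatorname{Re}(\mu+\mu')}.\tag{29}$$

In case (I), $v_j=(g_j+\mathrm i\omega_j)z_j$ at all times. Since $|g_j-g_j'|\lesssim g_j\Delta$ and $g_j\le2/t$, (29) gives
$$-tD_j\le O(\rho_j^2\Delta^2).\tag{30}$$

In case (E), suppose first that $t'\le2t$, so that $t\asymp t'\asymp B_j$. With $\chi'=\chi(t'/B_j)$ we have
$$|\mu_j-\mu_j'|\lesssim\chi'\Delta\,(\omega_j+B_j^{-1}),\qquad\operatorname{Re}\mu_j'\gtrsim\chi'^2B_j^{-1-\delta}.$$
So (29) gives
$$-tD_j\le O\big(B_j^\delta(B_j^2\omega_j^2+1)\rho_j^2\,\Delta^2\big).\tag{31}$$
If $t'>2t$, then $\Delta=1$, and (25) gives $t|D_j|\lesssim(B_j\omega_j+1)\rho_j^2$. Thus (31) holds again.

Up to factors $O(S_j^{4\delta})$, the coefficients of $\Delta^2$ in (28), (30) and (31) are bounded by sums of the powers
$$S_j^{1-\alpha-b\theta^{k-1}},\qquad S_j^{-2b\theta^{k-1}},\qquad S_j^{2-2\alpha\theta^{k-1}},$$
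of which the last occurs only in case (E). By (23) and (E), each exponent that occurs is less than $-2b_0$. If $\delta$ is small enough, the sum of these bounds over $j\ge J$ is $O(S_J^{-2b_0-9\delta}\Delta^2)$, which is $o(tQ)$ by (27). Therefore $\{(y_n,u_n):n\ge n_0\}$ is monotone for some $n_0$.

Extend this set to a maximal monotone operator $A$ with domain $\mathbb R^m$. Its graph is closed, so $0\in A(p)$. Finally, for $n=n_0-1,\dots,1$ in turn, choose $u_n\in A(y_n)$ anew and redefine $y_{n-1}=y_n+\lambda_nu_n$ and $e_n=0$. ∎

**Theorem 3.2.** *Let $m\ge5$, let $\lambda_n\asymp n^\gamma$ with $\gamma>-1/2$, and let $\alpha_m<\alpha<1$. There are a maximal monotone operator on $\mathbb R^m$, with full domain and a zero, and a sequence satisfying (4) and (5), such that*
$$\|u_n\|\asymp t_n^{-\alpha}\qquad(n\to\infty).$$
*If $\lfloor(m-1)/2\rfloor\ge4(1+\gamma)$, in particular if $m\ge9$ and $\gamma\le0$, one can take $e_n\equiv0$.*

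*Proof.* Let $\theta_*$ attain the minimum in (6). Then
$$(\alpha_m-\kappa\theta)q_m(\theta)\le1-\alpha_m\quad(\theta\ge1),\qquad\text{with equality at }\theta_*.\tag{32}$$

Suppose first that $m=2k$ and $q_m(\theta_*)=\theta_*^{k-1}-2$. Then $\theta_*>1$. Take $\theta=\theta_*$ and $b_0=b$ in Lemma 3.1. Condition (23) follows from (32). Condition (E) holds as well, since
$$\alpha\theta^{k-1}=b\theta^{k-1}+\kappa\theta^k>1-\alpha+2b+\kappa\theta=1+b .$$

In every other case $q_m(\theta_*)=\theta_*^{k-1}$, where now $k=\lfloor(m-1)/2\rfloor\ge2$. Take $b_0=0$ and $\theta$ slightly larger than $\theta_*$. Then $b\theta^{k-1}>1-\alpha_m\ge1-\nu$, so (23) and (I) hold.

It remains to check (E) in this case when $k\ge4(1+\gamma)$, that is, when $k(1-\nu)\ge1$. By (32), $\theta_*$ maximizes $(\alpha_m-\kappa\theta)\theta^{k-1}$ on $[1,\infty)$. If $\theta_*=1$, then $\alpha_m=\nu$ and the derivative at $1$ is $k(1-\nu)-\nu>0$, which is impossible. So the derivative vanishes at $\theta_*$, which means that $\alpha_m-\kappa\theta_*=\alpha_m/k$. Hence
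$$\alpha\theta^{k-1}>\alpha_m\theta_*^{k-1}=k(1-\alpha_m)\ge k(1-\nu)\ge1 .$$
This is (E). ∎

**Remark 3.3.** For no $\alpha>\kappa$ can the lower limit in Theorem 2.3 be replaced by a limit, even in $\mathbb R^5$ and without errors. To see this, use the construction of case (E) with $k=2$, $b_0=0$ and any $\theta>1$, but take $\rho_j=T_j^{-2}$ and $g_j(t)=t^{-1-\delta}$. Now $|z_j(t)|\asymp\rho_j$ for $t\le T_{j+1}$. The estimates (26), (27) and (31) are unchanged. Since all $z_i$ and $v_i$ are bounded and $|v_j|\lesssim\rho_j$, (28) holds with $jB_j\rho_j\Delta^2$ on the right. The bounds in (28) and (31) are thus $O(T_j^{-1/2}\Delta^2)$, and monotonicity follows as before. At the last time $t_n\le T_{j+1}$ we have $\|u_n\|\gtrsim\omega_j\rho_j\asymp t_n^{-\kappa-2/\theta}$. For large $\theta$ this gives $\limsup t_n^\alpha\|u_n\|=\infty$.

**Remark 3.4.** Since $q_m\le q_{m+1}$, (32) shows that $\alpha_m$ is nonincreasing in $m$. Let $m=2k+1$ and $q=\theta^{k-1}$. The quotient in (6) exceeds $\kappa$ by
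$$\frac{1-\kappa+\kappa(\theta-1)q}{1+q}.$$
For $q=k$ this excess is $(\kappa+o(1))\log k/k$. At the minimum we must therefore have $q\gtrsim k/\log k$, and so $\theta-1\ge(1-o(1))\log k/k$. Consequently, for fixed $\gamma$,
$$\alpha_m=\kappa+(2\kappa+o(1))\frac{\log m}m\qquad(m\to\infty).$$

Now let $\gamma=0$. On $[1,3/2]$ we have $q_8(\theta)=\theta^2$ and $(3-2\theta)\theta^2\le1$, whence $\alpha_m=3/4$ for $5\le m\le8$. For $m=2k+1\ge9$, the proof of Theorem 3.2 gives $\alpha_m=k\theta/(2k-2)$, where $\theta$ is the positive root of $\theta^k+k\theta=2k-2$.

## 4. APPLICATION TO OPTIMIZATION

Let $M=M_1\times M_2$ be a product of Hadamard manifolds. Let $f(x,z)$ be a $C^1$ function on $M$, geodesically convex in $x$ and geodesically concave in $z$. Put $A=(\operatorname{grad}_xf,-\operatorname{grad}_zf)$. For a bounded set $B\subset M$ containing a saddle point of $f$, the restricted duality gap is
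$$\operatorname{gap}_B(x,z)=\sup_{(x',z')\in B}\big(f(x,z')-f(x',z)\big)\ge0 .$$

**Theorem 4.1.** *Let $f$, $A$ and $B$ be as above, let $m\ge\max\{5,\dim M\}$, and suppose that (4) and (5) hold. Then $\liminf t_n^\alpha\operatorname{gap}_B(y_n)=0$ for every $\alpha<\alpha_m$.*

*Proof.* For $y=(x,z)$ and $y'=(x',z')$, convexity and concavity give
$$\langle A(y),\exp_y^{-1}y'\rangle\le f(x',z)-f(x,z').$$
The right side changes sign when $y$ and $y'$ are exchanged, so $A$ is monotone. It vanishes at the saddle point. The same inequality gives $\operatorname{gap}_B(y_n)\le\|u_n\|\sup_{y'\in B}d(y_n,y')$. Since $\{y_n\}$ is bounded, the result follows from Theorem 2.3. ∎

The last result applies in particular to the Douglas–Rachford method, whose iteration map is firmly nonexpansive [7].

**Theorem 4.2.** *Let $m\ge5$, and let $\alpha_m$ be given by (6) with $\kappa=1/2$. If $T:\mathbb R^m\to\mathbb R^m$ is firmly nonexpansive and has a fixed point, then*
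$$\liminf_{n\to\infty}n^\alpha\|T^nx-T^{n-1}x\|=0$$
*for all $x\in\mathbb R^m$ and $\alpha<\alpha_m$. If $m\ge9$ and $\alpha>\alpha_m$, this fails for some such $T$ and $x$.*

*Proof.* The firmly nonexpansive self-maps of $\mathbb R^m$ are exactly the resolvents $(I+A)^{-1}$ of maximal monotone operators [7]. Apply Theorems 2.3 and 3.2 with $\lambda_n\equiv1$ and $e_n\equiv0$. ∎

## REFERENCES

1. P. Ahmadi and H. Khatibzadeh, On the convergence of inexact proximal point algorithm on Hadamard manifolds, *Taiwanese J. Math.*, **18** (2014), 419-433.
2. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.
3. H. Brézis and P. L. Lions, Produits infinis de résolvantes, *Israel J. Math.*, **29** (1978), 329-345.
4. P. L. Combettes and J. I. Madariaga, Almost supermartingale extensions of Olivier's theorem, arXiv:2607.02489, 2026.
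5. C. M. Dafermos and M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, *J. Funct. Anal.*, **13** (1973), 97-106.
6. D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in: *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016, 115-163. Numbering as in arXiv:1406.4834.
7. J. Eckstein and D. P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, *Math. Programming*, **55** (1992), 293-318.
8. G. Gu and J. Yang, Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems, arXiv:1904.05495, 2019.
9. C. Li, G. López and V. Martín-Márquez, Monotone vector fields and the proximal point algorithm on Hadamard manifolds, *J. London Math. Soc.*, **79** (2009), 663-683.
10. B. Martinet, Régularisation d'inéquations variationnelles par approximations successives, *Rev. Française Informat. Recherche Opérationnelle*, **4** (1970), 154-158.
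11. R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877-898.
12. T. Sakai, *Riemannian Geometry*, Translations of Mathematical Monographs, Vol. 149, American Mathematical Society, Providence, RI, 1996.
13. J. W. Siegel and S. Wojtowytsch, A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces, arXiv:2310.17610, 2023.
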